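# Learning to De-anonymize Partially Overlapping Datasets without Ground Truth

Claude

*Autonomous unpublished manuscript*

***Abstract*— Anonymized statistics, such as location histograms, can be linked to their owners by matching them against statistics from another period. The best matching rule depends on the joint law of a user's two records, and an attacker without correctly linked pairs never sees a sample from this law. We show that this costs the attacker little. Let $K$ users be drawn independently from an unknown member of an arbitrary family of $N\ge2$ joint laws on finite sets. Suppose that under each law, each of a user's two records is missing with probability at least $\rho>0$ given the other. An attacker who fits the law to the two unlinked datasets by maximum likelihood, and then treats the fit as exact, comes within $O_\rho(\sqrt{\log N/K})$ of the Bayes-optimal expected fraction of correct matches. The bound does not depend on the size of the records or on their temporal structure. For $N\le 2^K$ the rate cannot be improved in general, even with $K$ linked training pairs. Without the assumption on missing records we prove a weaker result: if $\log N=o(K)$, the attacker comes within $o(1)$ of the optimal accuracy for $(1+o(1))K$ users. The guarantees are statistical, and the attack searches the family exhaustively.**

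## I. Introduction

Removing names from a dataset gives little protection against an adversary who holds other data about the same people [1], [2]. Unnikrishnan and Naini [3] showed that this remains true when only a histogram of each user's behavior is released, and when the adversary's data come from a different week. They asked which similarity metric the adversary should use when the users' distributions are unknown. Building on Gutman [4], they derived a minimum weight matching with Jensen–Shannon weights. They proved that a version with rejection is asymptotically optimal for a fixed number of i.i.d. sources as the strings grow long. This theory was developed further in [5]–[7].

The experiments in [3] lie outside that theory. They involve more than a thousand users, the trajectories are far from i.i.d., and between 43% and 71% of the users are matched correctly. Here the natural benchmark is the largest expected fraction of correct matches. It is attained by an adversary who knows the joint law of the two records of a random user. Such an adversary knows which features are rare and which persist from week to week. A real adversary has two unlinked datasets, each of which is a sample from a marginal law only. In this paper we ask whether such an adversary can nevertheless reach the benchmark.

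Most of the theory of database alignment and planted matching takes the joint law as known; see, e.g., [8]–[10]. For unknown laws, almost exact recovery is obtained in [11] for databases with i.i.d. entries, using some linked pairs, and in [12] for Gaussian databases of moderate dimension. These guarantees concern the regime in which nearly everyone can be identified. In record linkage, models are routinely fitted to unlinked files [13], [14], but we know of no general bound comparing the resulting matches with the Bayes rule. Inference about the joint law itself is the broken sample problem [15]. There the outlook is partly negative: dependent records may be impossible to distinguish reliably from independent ones, however large the sample [16], [17]. So we cannot argue by first estimating the law.

We prove that the optimal attack can be learned even when the law cannot. Our main result assumes independent users, each of whose records is missing with probability bounded away from zero. It bounds the accuracy lost by a penalized maximum likelihood attack in terms of the description length and approximation error of the best candidate law. The candidates need no other structure. A lower bound shows that the rate is optimal. When no records are missing, as in [3], we obtain a slower rate against a benchmark with slightly more users.

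The main new step is an inequality stating that two laws which both explain the data must nearly agree about who is who. Its proof uses alternating paths in monomer–dimer systems [18], [19] and a Poisson form of the second moment calculation of [16], [17]. We pass from this inequality to the risk bound by the argument of Barron and Cover [20]. The case without missing records uses the pinning idea of Montanari [21].

Section II sets up the problem. Section III gives the attack and its guarantees, Section IV applies them to histograms, and Section V concludes. Proofs are in the appendix.

*Notation:* Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. The letters $c,C$ denote positive absolute constants. Given $\rho\in(0,\frac12]$, we write $\Lambda$ for a quantity of the form $\rho^{-C}$, and $a\lesssim b$ for $a\le\Lambda b$. These constants may change from line to line.

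## II. Problem Statement

Let $\mathsf X$ and $\mathsf Y$ be finite sets of records, each containing a blank symbol $\bot$ that stands for a missing record. A *population* is a distribution $p$ on $\mathsf X\times\mathsf Y$, with marginals $p_X,p_Y$. The users' records $(X_j,Y_j)$, $1\le j\le K$, are i.i.d. with law $p$. For example, $X_j$ and $Y_j$ may be the histograms of user $j$ in two weeks. Personal habits are then latent variables that are averaged out in $p$.

The first records are released in an order given by an independent uniform permutation $\pi$. The adversary observes
$$T=(x_1,\dots,x_K,y_1,\dots,y_K),\qquad x_{\pi(j)}=X_j,\quad y_j=Y_j .$$
The law of $T$ is
$$P_p(T)=\frac1{K!}\sum_{\pi}\prod_{j=1}^Kp(x_{\pi(j)},y_j).\tag{1}$$

An attack guesses $\pi(j)$ for every $j$. Its *accuracy* is the expected fraction of the $K$ users whose two records are both present and whose guess is correct. Let $m_p(i,j)=P_p\{\pi(j)=i\mid T\}$ if $x_i,y_j\neq\bot$ and $P_p(T)>0$, and let $m_p(i,j)=0$ otherwise. The best accuracy for an adversary who knows $p$ is
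$$A_K(p)=\frac1K\,\mathsf E_p\sum_j\max_i m_p(i,j).$$
We compare two matrices of match probabilities by
$$d(m,m')=\sum_j\max_i|m(i,j)-m'(i,j)| .$$

We call $p$ *$\rho$-open* if, for all $x\in\mathsf X$ and $y\in\mathsf Y$,
$$p(x,\bot)\ge\rho\,p_X(x),\qquad p(\bot,y)\ge\rho\,p_Y(y).\tag{2}$$
This holds if each record is lost independently with probability at least $\rho$. It also allows loss rates that are unknown and depend on the user's behavior.

The adversary does not know $p$. He has a countable family of candidate populations $p_\theta$, with description lengths $\ell(\theta)$ satisfying $\sum_\theta e^{-\ell(\theta)}\le1$. We measure the quality of this family by
$$\Delta_K=\inf_\theta\sqrt{\frac{1+\ell(\theta)}K+D(p\|p_\theta)}.\tag{3}$$
If $p$ is one of $N$ candidates and $\ell\equiv\log N$, then $\Delta_K=\sqrt{(1+\log N)/K}$.

## III. Proposed Solution

The attack selects
$$\widehat\theta\in\arg\max_\theta\big[\log P_{p_\theta}(T)-2\ell(\theta)\big],\tag{4}$$
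computes $\widehat m=m_{p_{\widehat\theta}}$, and assigns to each user $j$ an index $i$ that maximizes $\widehat m(i,j)$. With constant $\ell$, (4) is maximum likelihood. The permanent in (1) can be approximated in randomized polynomial time [22], but we make no efficiency claim for the search over $\theta$.

To analyze the attack, consider two populations $p,p'$ and let $q=(p+p')/2$. Define $\delta^2=\delta_{XY}^2+\delta_X^2+\delta_Y^2$, where
$$\delta_{XY}^2=K\sum_{x,y}\frac{(p-p')^2}{q+Kq_Xq_Y},\qquad \delta_X^2=K\sum_x\frac{(p_X-p_X')^2}{q_X},$$
and $\delta_Y^2$ is defined like $\delta_X^2$, with $0/0=0$. The term $Kq_Xq_Y$ discounts pairs $(x,y)$ that arise more often from two different users than from one. The first lemma says that the unlinked data distinguish the populations when $\delta$ is large.

**Lemma 3.1:** For all populations $p,p'$,
$$\sum_T\sqrt{P_p(T)P_{p'}(T)}\le2e^{-c\delta^2}.\qquad\square$$

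The second says that the match probabilities are close when $\delta$ is small.

**Lemma 3.2:** Let $p,p'$ be $\rho$-open. There is a matrix $\bar m$, a function of $T$, such that
$$\mathsf E_p\exp\Big(\frac{d(m_p,\bar m)^2}{\Lambda K}\Big)\le\Lambda e^{\delta^2},$$
and the same bound holds for $p'$ with the same $\bar m$. $\square$

Together they give a bound in which $\delta$ no longer appears.

**Proposition 3.3:** For all $\rho$-open populations $p,p'$,
$$\sum_T\sqrt{P_p(T)P_{p'}(T)}\,\exp\Big(\frac{d(m_p,m_{p'})^2}{\Lambda K}\Big)\le\Lambda.\qquad\square$$

Thus the attack may select a wrong population, but it is unlikely to select one that gives very different match probabilities.

**Theorem 3.4:** There is an absolute constant $C$ such that the following holds for all $K\ge1$ and $\rho\in(0,\frac12]$. If $p$ and all the candidates $p_\theta$ are $\rho$-open, then
$$\frac1K\,\mathsf E_p\,d(m_p,\widehat m)\le\rho^{-C}\Delta_K,\tag{5}$$
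and the attack has accuracy at least $A_K(p)-\rho^{-C}\Delta_K$. $\square$

Bound (5) also covers other forms of attack. Take any set of declared matches, chosen from $T$, with at most one per user. The sum of $\widehat m$ over this set is within $d(m_p,\widehat m)$ of the conditional expected number of correct declarations. The adversary can therefore estimate his own success, and decide which users to leave unmatched, without ground truth. If a one-to-one assignment is required, a minimum weight matching with weights $-\widehat m(i,j)$ comes within $2\rho^{-C}\Delta_K$ of the best one-to-one attack.

For fixed $\rho$ the rate is optimal, and linked training data do not improve it.

**Theorem 3.5:** Let $K\ge2$ and $1\le H\le K$ be integers, and let $\rho\in[0,\frac12]$. There is a family of $2^H$ $\rho$-open populations with the following property. Every attack, even one that is also given $K$ independent linked pairs from $p$, has accuracy at most $A_K(p)-c\sqrt{H/K}$ for some $p$ in the family. $\square$

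If (2) fails, the adversary can enforce it by discarding a few records at random.

**Theorem 3.6:** There is an absolute constant $c\in(0,1)$ such that the following holds for arbitrary $p$ and arbitrary candidates. Let $\Delta_K^{\,c}\le\gamma\le\frac12$. Replace each observed record by $\bot$ independently with probability $\gamma^4/2$, modify the candidates in the same way, and apply the attack. Its accuracy is at least
$$A_{K+\lceil\gamma K\rceil}(p)-4\gamma .$$
Moreover, if $\Delta_{K_0}^{\,c}\le\gamma\le\frac12$, the shortfall from $A_K(p)$ itself, averaged over $K_0\le K<2K_0$, is at most $7\gamma$. $\square$

## IV. Application to Histograms

### A. Correlated traces and changing habits

Suppose $p$ belongs to a family of $\rho$-open populations indexed by $\theta\in[0,1]^k$, with $D(p_\theta\|p_{\theta'})\le b\|\theta-\theta'\|_\infty$ for some $b\ge1$. Using a grid of mesh $1/\lceil bK\rceil$ as the candidates gives $\Delta_K^2\le3k\log(3bK)/K$.

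For example, let each user move on a set $\mathsf Z$ of locations according to a personal Markov chain, started at a uniform location in each week. Fix $R\ge2$. Row $z$ of the user's transition matrix is drawn independently from a Dirichlet law whose parameters depend on $z$ and lie in $[1/R,R]$. Between the two weeks, this row is redrawn with probability $\tau_z\in[1/R,1-1/R]$. Each week's histogram is lost independently with a probability in $[\rho,1-\rho]$. All $|\mathsf Z|^2+|\mathsf Z|+2$ parameters are unknown.

By data processing, $D(p_\theta\|p_{\theta'})$ is at most the divergence between the laws of the latent rows and coin flips. These are exponential families whose log-partition functions have Hessians bounded polynomially in $R$. Hence $b$ is polynomial in $|\mathsf Z|$, $R$ and $1/\rho$, and the attack loses at most
$$\Lambda\,|\mathsf Z|\sqrt{\frac{\log(K|\mathsf Z|R)}K}$$
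in accuracy. This holds for all trace lengths, with no assumption on mixing times.

### B. Secret transformations

Suppose the joint law of the histograms is known and $\rho$-open. The curator passes each released histogram independently through a possibly random map with non-blank outputs. The map is determined by a secret key of $H$ bits that is shared by all users. Each key defines a $\rho$-open population. By Theorem 3.4, secrecy of the key lowers the accuracy of a computationally unbounded adversary by at most $\Lambda\sqrt{(1+H)/K}$.

In particular, for fixed $\rho$, secretly relabeling the locations gives vanishing protection when $|\mathsf Z|\log|\mathsf Z|=o(K)$. This holds even if the released histograms have the same law under every relabeling.

## V. Conclusion

For independent users and $\rho$-open populations, two unlinked datasets suffice to learn a nearly optimal attack within any family of description length $o(K)$. The worst-case rate is the same as with $K$ linked training pairs. An adversary's lack of ground truth is therefore not, by itself, a statistical safeguard.

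Two questions remain open here. For fully overlapping datasets we have not obtained the sharp rate, or a comparison with $A_K(p)$ at every $K$. We also do not know for which large families the search in (4) can be made efficient.

## Appendix

We use two general facts. First, if $\xi_j\in[0,1]$ are adapted to a filtration $(\mathcal F_j)$, then with probability at least $1-e^{-u}$,
$$\sum_j\xi_j\le2\sum_j\mathsf E[\xi_j\mid\mathcal F_{j-1}]+u.\tag{6}$$
This follows from $e^\xi\le1+2\xi$ and Markov's inequality for the resulting supermartingale. The second fact is a concentration bound for random matchings. It allows the weights on one fixed matching to be arbitrarily large.

**Lemma A.1:** In a finite graph with weights $w_e\ge0$, choose a matching $M$ of any size with probability proportional to $\prod_{e\in M}w_e$. Fix a matching $M_0$, and let $v^*$ be the partner of $v$ in $M_0$. Let $W_v$ be the total weight of the edges at $v$ outside $M_0$. Put $R_v=1+W_v+W_{v^*}$, omitting the last term if $v$ has no partner. If $F(M)=\sum_{e\in M}h_e$ with $|h_e|\le1$, and $0<\lambda\le1$, then
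$$\log\mathsf Ee^{\lambda(F-\mathsf EF)}\le28\lambda\sum_v\min(\lambda R_v,1).\qquad\square$$

### A. Proof of Lemma A.1

Let $M^+$ and $M^-$ be independent matchings drawn with weights $w_ee^{\lambda h_e}$ and $w_ee^{-\lambda h_e}$. These weights are at most $3w_e$. By convexity of $\psi(t)=\log\mathsf Ee^{tF}$,
$$\psi(\lambda)-\lambda\psi'(0)\le\lambda[\psi'(\lambda)-\psi'(-\lambda)]=\lambda\,\mathsf E[F(M^+)-F(M^-)].$$

The components $\Gamma$ of the multigraph $M^+\cup M^-$ are alternating paths and cycles. Given this multigraph, the components are split between $M^+$ and $M^-$ independently. The two splittings of $\Gamma$ contribute $\pm f$ to $F(M^+)-F(M^-)$ with odds $e^{\lambda f}:e^{-\lambda f}$, where $|f|$ is at most the number of vertices $|\Gamma|$. The mean contribution is
$$f\tanh(\lambda f)\le\frac{2\lambda|\Gamma|^2}{1+\lambda|\Gamma|}.$$
Put $b_v=\min(\lambda R_v,1)$ and $J_\Gamma=\sum_{v\in\Gamma}1/R_v$. By Cauchy–Schwarz,
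$$\lambda|\Gamma|^2\le\Big(\sum_{v\in\Gamma}b_v\Big)\Big(\sum_{v\in\Gamma}\frac\lambda{b_v}\Big)\le\Big(\sum_{v\in\Gamma}b_v\Big)(J_\Gamma+\lambda|\Gamma|).$$
Hence, writing $\Gamma(v)$ for the component of $v$,
$$\mathsf E[F(M^+)-F(M^-)]\le2\sum_vb_v\big(1+\mathsf EJ_{\Gamma(v)}\big).$$
It remains to show that $\mathsf EJ_{\Gamma(v)}\le13$.

Walk from $v_0=v$ through $v_1,v_2,\dots$, following the two matchings alternately. The walk ends at $v_i$ if $v_i$ is unmatched in the matching to be followed, or is matched there to $v_0$. Conditioning on $v_0,\dots,v_i$ only prescribes some edges of the two matchings.

For $i\ge1$, let $s_i$ and $t_i$ be the conditional probabilities that, in the matching to be followed, $v_i$ is unmatched or is matched to $v_i^*$, respectively. Deleting an edge $e$ at $v_i$ is an injection, so $e$ is present with conditional probability at most $3w_es_i$. Therefore
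$$(1+3W_{v_i})s_i+t_i\ge1.\tag{7}$$
If $v_i$ is matched to $v_i^*$, then either the walk ends or $v_{i+1}=v_i^*$. In the latter case the next matching already contains the edge $v_{i-1}v_i$. So $t_{i+1}=0$, and (7) gives $s_{i+1}\ge1/(3R_{v_i})$.

The walk thus ends at $v_i$ or $v_{i+1}$ with conditional probability at least $s_i+t_i/(3R_{v_i})$. By (7), this is at least $1/(3R_{v_i})$. Summing over $i$ gives $\mathsf E\sum_{i\ge1}1/R_{v_i}\le6$. The two walks that start with $M^+$ and with $M^-$ cover $\Gamma(v)$, so $\mathsf EJ_{\Gamma(v)}\le1+6+6$. ∎

### B. Proof of Lemma 3.1

Here and in the next proof we discard symbols with $q_X=0$ or $q_Y=0$. Call $x$ *balanced* if $\frac12\le p_X(x)/p_X'(x)\le2$, and define balanced $y$ in the same way. For balanced $x$, both $p_X$ and $p_X'$ are at least $\frac23q_X$. For other $x$ we have $|p_X-p'_X|\ge\frac23q_X$, so
$$Kq_X(\text{unbalanced})\le\tfrac94\delta_X^2.\tag{8}$$

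*Step 1: Conditioning on one dataset.* Let $\mathcal B$ be the sum in the lemma, and let $\zeta=\sum_x\sqrt{p_Xp_X'}$. Data processing gives $\mathcal B\le\zeta^K\le e^{-\delta_X^2/8}$, and likewise $\mathcal B\le e^{-\delta_Y^2/8}$. Since $\delta^2\le12K$, the lemma holds if $\zeta<\frac12$. Assume $\zeta\ge\frac12$, and let $g=\sqrt{p_Xp_X'}/\zeta\le2q_X$. In this proof, expectations are over i.i.d. $x_1,\dots,x_K$ with law $g$.

Define
$$a_i(y)=p(y|x_i)-p'(y|x_i),\qquad s_i(y)=p(y|x_i)+p'(y|x_i),\qquad r(y)=Kq_Y(y)+K\,\mathsf Es_1(y),$$
$$G=\sum_y\frac{(\sum_ia_i)^2}{r+\sum_is_i},\qquad\delta_0^2=K\,\mathsf E\sum_y\frac{a_1^2}{r+s_1}.$$
Given the $x_i$, the second dataset is a random ordering of independent draws from the laws $p(\cdot|x_i)$. Its mean counts are $n(y)=\sum_ip(y|x_i)$, and we define $n'$ likewise. For any positive function $f$, Cauchy–Schwarz with the statistic $\prod_jf(y_j)$ bounds the conditional Bhattacharyya coefficient by
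$$\exp\Big(\tfrac12\sum_y\big[n(f-1)+n'(1/f-1)\big]\Big).$$
The infimum over $f$ is $\exp(-\frac12\sum_y(\sqrt n-\sqrt{n'})^2)\le e^{-G/4}$. Hence $\mathcal B\le\mathsf Ee^{-G/4}$.

*Step 2: The mean of $G$.* The cross terms in $G$ have nonnegative mean, because
$$\mathsf E\frac{a_1a_2}{r+\sum_is_i}=\int_0^\infty e^{-tr}\,(\mathsf Ea_1e^{-ts_1})^2\,(\mathsf Ee^{-ts_1})^{K-2}\,dt .$$
Applying Jensen's inequality to the diagonal terms, with $K\mathsf Es_1\le r$, gives $\mathsf EG\ge\delta_0^2/2$.

*Step 3: The lower tail of $G$.* Let $G_i$ be $G$ with index $i$ omitted from both sums. Put $U=\sum_{l\ne i}a_l$ and $V=r+\sum_{l\ne i}s_l$. Since $|U|\le V$ and $|a_i|\le s_i$,
$$|G-G_i|=\Big|\sum_y\frac{2Ua_i+a_i^2-U^2s_i/V}{V+s_i}\Big|\le\sum_y\Big(\frac{3|U|s_i}V+\frac{a_i^2}{r+s_i}\Big).$$
As $\sum_ys_i=2$, this is at most $8$. By Cauchy–Schwarz and $K\mathsf Es_i\le V$, the mean of $(G-G_i)^2$ over $x_i$ is at most $(36G_i+4\delta_0^2)/K$.

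The modified logarithmic Sobolev inequality [23, Theorem 6.6] states that, for a function $G$ of independent variables and functions $G_i$ not depending on the $i$th variable,
$$\operatorname{Ent}(e^{-tG})\le\sum_i\mathsf E\big[e^{-tG}\phi(t(G-G_i))\big].$$
Here $\phi(z)=e^z-z-1$ and $\operatorname{Ent}(Z)=\mathsf E[Z\log Z]-\mathsf EZ\log\mathsf EZ$.

Take $0<t\le\frac18$. Then $e^{-tG}$ and $e^{-tG_i}$ agree within a factor $e$, and $\phi(z)\le z^2$ for $|z|\le1$. Averaging first over $x_i$, we get
$$\operatorname{Ent}(e^{-tG})\le Ct^2\,\mathsf E[e^{-tG}(G+\delta_0^2+1)]\le Ct^2(\mathsf EG+1)\,\mathsf Ee^{-tG}.$$
The last step uses Step 2 and the negative correlation of $G$ and $e^{-tG}$. The derivative of $t^{-1}\log\mathsf Ee^{-tG}$ is therefore at most $C(\mathsf EG+1)$. Integrating,
$$\log\mathsf Ee^{-tG}\le-t\,\mathsf EG+Ct^2(\mathsf EG+1).$$
A small absolute value of $t$ gives $\mathcal B\le2e^{-c\delta_0^2}$.

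*Step 4: Comparison with $\delta$.* It remains to prove that $\delta_{XY}^2\le C(\delta_0^2+\delta_X^2)$. Write $a,s$ for $a_1,s_1$ evaluated at $x_1=x$. For balanced $x$ we have $q\ge q_Xs/3$. Hence $r\le7Kq_Y+r_0$, where $r_0$ is the contribution of unbalanced $x$ to $K\mathsf Es_1$. By (8), $\sum_yr_0\le9\delta_X^2$.

The pairs with $x$ unbalanced or with $r_0(y)>Kq_Y(y)$ therefore have $q$-mass at most $C\delta_X^2/K$. Since $(p-p')^2\le4q^2$, they contribute at most $C\delta_X^2$ to $\delta_{XY}^2$. For every other pair,
$$q+Kq_Xq_Y\ge q_X(r+s)/8,\qquad(p-p')^2\le2p_X^2a^2+2(p_X-p_X')^2s^2,\qquad p_X^2/q_X\le Cg .$$
These pairs contribute at most $C(\delta_0^2+\delta_X^2)$. The three bounds on $\mathcal B$ now give the lemma. ∎

### C. Proof of Lemma 3.2

Delete the blanks from both lists. Given the remaining records, the positions of the blanks carry no information about the population or the matching. We keep the name $T$ for the shortened lists, and write $M$ for the true matching between them. Below, $x$ and $y$ are non-blank, and the functions $k,w,z$ are set to zero at blanks.

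*Step 1: Splitting the difference.* Let $\mathcal L$ be the set of pairs $(x,y)$ with both symbols balanced and $q\le Kq_Xq_Y$. Put $k=(p-p')_+$ on $\mathcal L$ and $k=0$ elsewhere. The definition of $\delta$ and (8) give
$$\sum\frac{k^2}{q_Xq_Y}\le2\delta^2,\qquad K\sum_{(x,y)\notin\mathcal L}\frac{(p-p')^2}q\le9\delta^2.\tag{9}$$
Mark each true pair $(x,y)$ independently with probability $k/p$. Let $M_2$ consist of the marked pairs, and let $M_1=M\setminus M_2$. Write $P$ for the law of $(T,M_1,M_2)$ under $p$.

*Step 2: A common reference model.* We change $P$ in three stages.

(i) Let $P_1$ be the model with a Poisson number of users of mean $K$. Put $p_0=p(\bot,\bot)$, so that $p_0\ge\rho^2$ by (2). On outcomes in which $n$ users have at least one record,
$$\frac{P}{P_1}=\frac{\mathsf P\{\mathrm{Poi}(Kp_0)=K-n\}}{\mathsf P\{\mathrm{Poi}(K)=K\}}\le\frac{e\sqrt K}{\sqrt{Kp_0}}\le\frac e\rho.\tag{10}$$

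(ii) Let $P_2$ keep the unmarked pairs of $P_1$, and replace all other records by independent Poisson counts of unmatched records with the same means. These means are $K\mu(x)$ and $K\nu(y)$, where
$$\mu(x)=p(x,\bot)+\sum_yk,\qquad\nu(y)=p(\bot,y)+\sum_xk .$$
Let $B$ be the matrix with entries $k/\sqrt{\mu\nu}$, omitting symbols of mean zero. By (2), $\sum_yk\le(1-\rho)\mu$ and $\sum_xk\le(1-\rho)\nu$. Cauchy–Schwarz then gives $\|B\|\le1-\rho$. By (2) and (9), $\|B\|_F^2\lesssim\delta^2$.

Let $N_x,N_y$ count the records outside $M_1$, and consider
$$\Phi(\mathbf u,\mathbf v)=\prod_x\Big(1+\frac{u_x}{\sqrt{K\mu}}\Big)^{N_x}e^{-u_x\sqrt{K\mu}}\ \prod_y\Big(1+\frac{v_y}{\sqrt{K\nu}}\Big)^{N_y}e^{-v_y\sqrt{K\nu}}.$$
The coefficients of $\mathbf u^\alpha\mathbf v^\beta/\sqrt{\alpha!\beta!}$ in $\Phi$ are the Charlier polynomials, which form an orthonormal basis for functions of the counts under $P_2$. The Poisson generating function gives $\mathsf E_{P_1}\Phi=\exp(\mathbf u^{\mathsf T}B\mathbf v)$.

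These normalized monomials are also orthonormal when $\mathbf u,\mathbf v$ are independent standard complex Gaussian vectors. By Parseval's identity, the likelihood ratio of the counts has second moment
$$\mathsf E\big|e^{\mathbf u^{\mathsf T}B\mathbf v}\big|^2=\mathsf Ee^{\|B\mathbf v\|^2}=\det(I-B^{\mathsf T}B)^{-1}\le e^{\Lambda\delta^2}$$
under $P_2$. In both models, $(T,M_1)$ is obtained from the counts by the same randomization.

(iii) Construct $P_2'$ in the same way with $p$ and $p'$ exchanged. Let $Q$ be the Poisson model whose means, for pairs and for unmatched records, are the averages of those of $P_2$ and $P_2'$. The pair means of $P_2$ and $P_2'$ agree on $\mathcal L$, and equal $Kp$ and $Kp'$ elsewhere. Also $(\mu+\mu')/2\ge\rho q_X$, and
$$\mu-\mu'=p_X-p_X'-\sum_{y:(x,y)\notin\mathcal L}(p-p').$$
The same relations hold for $\nu$. For independent Poisson counts with means $b_l$ and $\bar b_l$, the likelihood ratio has second moment $\exp\sum_l(b_l-\bar b_l)^2/\bar b_l$. Cauchy–Schwarz and (9) therefore give $\mathsf E_Q(P_2/Q)^2\le e^{\Lambda\delta^2}$.

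Combining the three stages by Cauchy–Schwarz, every event $E$ determined by $(T,M_1)$ satisfies
$$P(E)\le\Lambda e^{\Lambda\delta^2}Q(E)^{1/4}.\tag{11}$$

In each Poisson model, the probability of the lists together with a matching is a factor depending only on $T$, times the product of the means of all pairs and unmatched records. So under $Q$, given $T$, the matching $M_1$ has the law in Lemma A.1. The weight of an edge is its pair mean divided by the means of its two unmatched records. Thus
$$w(x,y)\le\frac{q(x,y)}{\rho^2Kq_X(x)q_Y(y)}.\tag{12}$$
Let $\bar m(i,j)=Q\{(i,j)\in M_1\mid T\}$. This definition is symmetric in $p$ and $p'$, so it suffices to treat $p$.

*Step 3: Typical data.* Fix $u$ with $1+\delta^2\le u\le K$. Put $\lambda=\sqrt{u/K}$ and $z=k/(2Kq_Xq_Y)\in[0,1]$. Call $T$ *good* if
$$\min_{M_0}\sum_v\min(\lambda R_v,1)\le\Lambda\sqrt{Ku}\qquad\text{and}\qquad\sum_j\max_iz(x_i,y_j)^2\le\Lambda u,\tag{13}$$
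where $R_v$ is computed from the weights $w$. We claim that, for a suitable $\Lambda$, the data are good with $P$-probability at least $1-6e^{-u}$.

For the first condition take $M_0=M$. Let
$$W_j^<=\sum_{i<j}[w(X_i,Y_j)+w(X_j,Y_i)],$$
and define $W_j^>$ using $i>j$. Each record $v$ of user $j$ has $R_v\le1+W_j^<+W_j^>$. By (12), the mean of $W_j^<$ given the earlier users is at most $4/\rho^2$. Apply (6) to $\min(\lambda W_j^<,1)$, and in reverse order to $\min(\lambda W_j^>,1)$. The first sum in (13) is then $\lesssim\lambda K+u\le2\sqrt{Ku}$.

For the second condition, split the maximum of $z(X_i,Y_j)^2$ into the cases $i=j$, $i<j$ and $i>j$. Since $p\le2Kq_Xq_Y$ on $\mathcal L$, (9) shows that the terms with $i=j$ have total mean at most $\delta^2$.

For the other cases let $\varphi(x)=K\sum_yp_Y(y)z(x,y)^2$. The bound $z^2\le z$ gives $\varphi\le2$, and (9) gives $K\mathsf E\varphi(X_1)\le2\delta^2$. The conditional means of $\max_{i<j}z(X_i,Y_j)^2$ sum to at most $\sum_i\varphi(X_i)$. The same holds for $i>j$ in reverse order. Applying (6) to the three cases and to $\varphi(X_i)/2$ proves the claim.

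*Step 4: Concentration.* For each $T$ possible under $P$, choose $h(i,j)\in\{-1,0,1\}$, with at most one nonzero entry for each $j$, so that $\sum h\,(m_p-\bar m)=d(m_p,\bar m)$. For other $T$ put $h=0$. This choice does not depend on $u$. Let $S$ be the support of $h$, and set
$$F(M)=\sum_{e\in M}h_e,\qquad\xi=F(M)-\sum h\,\bar m .$$
Then $\mathsf E_P[\xi\mid T]=d(m_p,\bar m)$, and
$$\xi\le\Big(F(M_1)-\sum h\,\bar m\Big)+|M_2\cap S|.$$

For the first term, Lemma A.1 and (13) give
$$Q\Big\{T\text{ good},\ F(M_1)-\sum h\,\bar m>t\Big\}\le e^{-\lambda t+\Lambda u}.\tag{14}$$
For the second term we work under $P_1$. Given $T$, a marked edge has weight
$$\tilde w=\frac{k(x,y)}{Kp(x,\bot)p(\bot,y)}\lesssim z .$$
Deleting edges shows that $P_1\{S'\subset M_2\mid T\}\le\prod_{e\in S'}\tilde w_e$ for every edge set $S'$. Sum over $S'\subset S$, and use $|S|\le K$, Cauchy–Schwarz and (13). For good $T$ we obtain
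$$\mathsf E_{P_1}\big[2^{|M_2\cap S|}\mid T\big]\le\exp\Big(\sum_{e\in S}\tilde w_e\Big)\le e^{\Lambda\sqrt{Ku}}.\tag{15}$$

Transfer (14) to $P$ by (11). Apply Markov's inequality to (15), and transfer the result by (10). Take $t=\frac12\Lambda_0\sqrt{Ku}$, where $\Lambda_0$ is a sufficiently large power of $1/\rho$. Since $\delta^2\le u\le\sqrt{Ku}$, we get
$$P\{\xi>\Lambda_0\sqrt{Ku}\}\le\Lambda_0e^{-u}.$$
This also holds for $u>K$, because $\xi\le2K$. It therefore holds for all $u\ge1+\delta^2$. Integrating the tail,
$$\mathsf E_P\exp\Big(\frac{\xi_+^2}{2\Lambda_0^2K}\Big)\le e^{(1+\delta^2)/2}+\Lambda_0 .$$
Jensen's inequality, conditionally on $T$, completes the proof. ∎

### D. Proofs of Proposition 3.3 and Theorem 3.4

Take $\Lambda$ from Lemma 3.2, and put $Z=d(m_p,m_{p'})^2/(4\Lambda K)$. By the triangle inequality,
$$Z\le\frac{d(m_p,\bar m)^2+d(m_{p'},\bar m)^2}{2\Lambda K}.$$
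Cauchy–Schwarz and Lemma 3.2 give $\sum_T\sqrt{P_pP_{p'}}\,e^Z\le\Lambda e^{\delta^2}$. Let $s=c/(1+c)$, with $c$ from Lemma 3.1. By Hölder's inequality,
$$\sum_T\sqrt{P_pP_{p'}}\,e^{sZ}\le(2e^{-c\delta^2})^{1-s}(\Lambda e^{\delta^2})^s\le2\Lambda .$$
This proves the proposition.

Now take $\Lambda$ from the proposition, and put $Z_\theta=d(m_p,m_{p_\theta})^2/(\Lambda K)$. Then
$$\mathsf E_p\sum_\theta e^{-\ell(\theta)}\sqrt{P_{p_\theta}/P_p}\ e^{Z_\theta}\le\Lambda .$$
Fix $\theta$ with $D(p\|p_\theta)<\infty$; if there is none, the theorem is trivial. Keeping only the term $\widehat\theta$ in the sum and using (4), we get
$$\mathsf E_p\Big[e^{-\ell(\theta)}\sqrt{P_{p_\theta}/P_p}\ e^{Z_{\widehat\theta}}\Big]\le\Lambda .$$
Jensen's inequality and data processing give
$$\mathsf E_pZ_{\widehat\theta}\le\log\Lambda+\ell(\theta)+\tfrac K2D(p\|p_\theta).$$
Taking the infimum over $\theta$ and applying Cauchy–Schwarz yields (5). Given $T$, maximizing $\widehat m$ instead of $m_p$ loses at most $2d(m_p,\widehat m)$ expected correct matches. Increasing $C$ by one gives the bound on accuracy. ∎

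### E. Proof of Theorem 3.5

Take $n=H\lceil K/H\rceil\in[K,2K]$ cells, divided into $H$ equal blocks, and let $\eta=\frac16\sqrt{H/K}$. For $\omega\in\{\pm1\}^H$, define $p_\omega$ as follows. A user draws a uniform cell $t$ and a uniform sign $s$. If $t$ lies in block $b$, a second sign $s'$ satisfies $ss'=\omega_b$ with probability $(1+\eta)/2$. The records are $(t,s)$ and $(t,s')$, and each is replaced by $\bot$ independently with probability $\rho$.

Fix an attack and consider user 1; the other users are treated identically. Let $E$ be the event that $y_1=(t,s')$ is present, and that in each dataset cell $t$ contains exactly two records, of opposite signs. On $E$, call the released record $(t,\omega_bs')$ *aligned*. Consider a modified attack that knows $\omega$, guesses the aligned record on $E$, and otherwise copies the original attack. Its accuracy is at most $A_K(p_\omega)$.

Condition on everything the attack sees, on its randomness, and on each user's cell and pattern of blanks. Suppose $E$ holds. If $X_1$ is blank, no guess is correct. Otherwise, user 1 owns the aligned record with probability $(1+\eta)/2$ if the owner of the other released record has a blank second record, and with probability $(1+\eta)^2/(2+2\eta^2)$ if not. So the modification never loses. It gains at least $\eta$ whenever $X_1$ is present and the original guess is not aligned.

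Let $E_{j,t}\subset E$ be the event that users 1 and $j$ are the only users in cell $t$ and $E$ holds. These events are disjoint, and their probabilities do not depend on $\omega$. Their total probability is
$$\frac{K-1}n\Big(1-\frac1n\Big)^{K-2}(1-\rho)^4\,\frac{1+\eta^2}4\ge c .$$

Given $E_{j,t}$, reversing $\omega_b$ changes which record is aligned. Reversing the mean of a sign with bias $a\le\frac12$ gives divergence $a\log\frac{1+a}{1-a}\le3a^2$. Users 1 and $j$ share a product $ss'$ of bias at most $2\eta$. Each other user and each training pair lies in block $b$ with probability at most $1/H$. So the two conditional laws of all the data have divergence at most
$$12\eta^2+6\eta^2K/H\le\tfrac12 .$$
By Pinsker's inequality, for uniform $\omega$ the original guess fails to be aligned with conditional probability at least $\frac14$. The gain, averaged over users and over $\omega$, is thus at least $c\eta$. ∎

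### F. Proof of Theorem 3.6

Put $\epsilon=\gamma^4/2$. Let $p^\epsilon$ be the population after the random deletions, and write $A_j=A_j(p)$ and $B_j=A_j(p^\epsilon)$. Both sequences are nonincreasing, since an adversary who knows the population can simulate an extra user.

In the model with $j$ users, let $T$ be the data after deletion. Let $W$ indicate, for each position in either list, whether one of its owner's two records was selected for deletion. The entropy of $W$ is at most $2j\,h_2(2\epsilon)$, where $h_2$ is the binary entropy. Put $I_j=I(W;\pi(j)\mid T)$.

Given $W$, the unaffected users form an instance from $p$ with at most $j$ users. An adversary who sees $W$ therefore has accuracy at least $(1-2\epsilon)A_j$. By Pinsker's inequality and symmetry among users,
$$B_j\ge A_j-2\epsilon-\sqrt{I_j/2}.\tag{16}$$

Now consider $2K$ users. Given $\pi(j+1),\dots,\pi(2K)$, the first $j$ users form a $j$-user instance that is independent of the remaining users. The chain rule gives
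$$\sum_{j=1}^{2K}I_j=I(W;\pi\mid T)\le4K\,h_2(\gamma^4)\le16K\gamma^3 .$$
Hence some $j$ with $K<j\le K+\lceil\gamma K\rceil$ has $I_j\le16\gamma^2$. By (16) and monotonicity,
$$B_K\ge A_{K+\lceil\gamma K\rceil}-3\gamma .$$

The population $p^\epsilon$ and the modified candidates are $\epsilon$-open, and deletion does not increase (3). Since $\epsilon\ge\gamma^5$, Theorem 3.4 gives accuracy at least $B_K-\gamma^{-5C}\Delta_K$. Taking $c=1/(5C+1)$ proves the first assertion.

For the second, note that $\Delta_K$ is nonincreasing in $K$. By monotonicity and telescoping,
$$\sum_{K=K_0}^{2K_0-1}\big(A_K-A_{K+\lceil\gamma K\rceil}\big)\le\lceil2\gamma K_0\rceil\le3\gamma K_0,$$
where the last step uses $\gamma\ge\Delta_{K_0}\ge K_0^{-1/2}$. The average shortfall is therefore at most $7\gamma$. ∎
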